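# DEEP MEAN FIELD THEORY AT FINITE WIDTH: THE EXACT CORRECTION TO GRADIENT EXPLOSION UNDER VARIANCE VARIATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mean field theory gives a phase diagram for the mean squared gradient $\chi$ of a random residual network whose initialization variances decay with depth. It takes the width to infinity first and assumes that backpropagation is independent of the forward pass. We remove both assumptions. Let $S$ be the mean field value of $\log\chi$ for a tanh network of width $N$ and depth $L$. In the stretched exponential and subpolynomial phases we prove
$$\log\chi-S\sim\Psi_\alpha(S/N)\,S^2/N$$
as $N,L\to\infty$ *at arbitrary relative rates*. Here $\alpha$ is an explicit function of the decay exponents, and $\Psi_\alpha$ is the value of a scalar control problem, which we solve in closed form for a class that includes constant variances. At any large fixed width, the predicted $\exp(\Theta(L^{\mathcal W/2}))$ therefore becomes $\exp(\Theta(L^{\mathcal W}))$, and the subpolynomial phase becomes polynomial. In the bounded phase, the prediction holds uniformly in depth. We also show that the width decay designed to cancel gradient explosion leaves $\chi\ge\exp(c\sqrt L/N)$ at large depth when the output width $N$ is fixed.

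## 1 INTRODUCTION

The paper *Deep Mean Field Theory* (Anonymous, 2018; hereafter DMF) proposes two ways of controlling gradients in residual networks. *Variance variation* (VV) lets the initialization variances decay as powers of the layer index. *Width variation* (WV) shrinks the layers. The central result of DMF is a phase diagram for the mean squared gradient (its Theorems C.6 and C.11). The diagram describes large depth after the width has already been sent to infinity, so it does not say what happens to a very deep network of a given width.

This paper answers that question. For ReLU the prediction is exact at every width, by a standard symmetry. For tanh it is not. With constant variances, the prediction is $\log\chi=S\sim\mathcal A\sqrt L$, and our main theorem gives three regimes as $N,L\to\infty$:

- If $L\ll N^2$, then $\log\chi-S\sim\mathcal A^2L/(12N)$.
- If $L\asymp N^2$, then $\log\chi\sim N\left(\frac32\vartheta\tanh\vartheta-\log\cosh\vartheta\right)$, where $\vartheta\tanh^3\vartheta=\mathcal A^2L/N^2$.
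- If $L\gg N^2$, then $\log\chi\sim\mathcal A^2L/(2N)$.

We prove the corresponding law, with exact constants, under variance decay and for higher moments. We also bound the error of mean field theory for all other nonnegative decay exponents, including those that DMF leaves out.

## 2 Gradient Explosion: A Feynman–Kac Perspective

This section is heuristic, and no proof relies on it. Once tanh saturates, the activation vector $x$ moves like a Brownian motion in $\mathbb R^N$. Only unsaturated neurons amplify the gradient, and their proportion is of order $\sqrt N/|x|$. Thus $\chi$ resembles a Feynman–Kac functional for the operator $\frac12\nabla^2+\mu\sqrt N/|x|$, with $\mu$ a constant.

Mean field theory evaluates this functional along the typical path, on which $|x|$ grows. But the operator is that of the hydrogen atom. It has a bound state with eigenvalue $2\mu^2N/(N-1)^2\approx2\mu^2/N$. Rare networks whose activations stay small should therefore dominate the mean at large depth.

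## 3 Background

Yang and Schoenholz (2017) derived the $\exp(\Theta(\sqrt L))$ law, and DMF extended it to varying variances and widths. Doshi et al. (2023) obtained the analogous infinite-width law for erf. Yang (2020) justified gradient independence at fixed depth and infinite width.

Several joint limits in depth and width are known. Hanin and Nica (2020) and Li et al. (2021) prove log-Gaussian limits for ReLU networks at proportional depth and width. Hanin (2022) expands critical feedforward networks in $L/N$. Hanin and Rolnick (2018), Hayou and Yang (2023) and Hayou (2023) treat the forward pass of ReLU residual networks with scaled branches. Marion et al. (2025) bound gradients at finite width for blocks whose output norm is comparable to their input norm, which excludes saturation. Caesar (2026) computes a $1/N$ shift of the edge of chaos in feedforward networks and stresses the gap between mean and typical growth. Macci et al. (2026) prove large deviation principles at fixed depth. We know of no published result that determines the finite-width correction to the tanh phase diagram.

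We borrow three ideas. Like Marion et al. (2025), we propagate a tangent vector forward instead of a gradient backward. We evaluate exponential moments by the relative entropy method of Dupuis and Ellis (1997). Our controlled differential equation is the one that governs large deviations of high-dimensional squared Bessel processes (Donati-Martin et al., 2004).

## 4 Preliminaries

**Notations and Settings.** We use the architecture of DMF. An identity block is
$$h^{(l)}=W^{(l)}x^{(l-1)}+b^{(l)},\qquad x^{(l)}=V^{(l)}\phi(h^{(l)})+a^{(l)}+x^{(l-1)},$$
with $x^{(l)}\in\mathbb R^{N^{(l)}}$ and $h^{(l)}\in\mathbb R^{M^{(l)}}$. A projection block replaces the last term by $\pi^{(l)}x^{(l-1)}$. The entries of $W,b,V,a,\pi$ are independent centered Gaussians with respective variances $w_l/N^{(l-1)}$, $b_l$, $v_l/M^{(l)}$, $a_l$, $1/N^{(l-1)}$. As in the recurrences of DMF,
$$v_l=\sigma_v^2l^{-\beta_v},\quad w_l=\sigma_w^2l^{-\beta_w},\quad a_l=\sigma_a^2l^{-\beta_a},\quad b_l=\sigma_b^2l^{-\beta_b}.$$
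We assume $\sigma_v,\sigma_w>0$ and $\beta_\bullet\ge0$. If $\sigma_a=0$ we set $\beta_a=\infty$.

The hidden widths are arbitrary subject to $M^{(l)}\ge c_0N^{(l)}$. Put $p_l=|x^{(l)}|^2/N^{(l)}$. The input is deterministic, with $p_0$ in a fixed compact subset of $(0,\infty)$. Unless stated otherwise, $\phi=\tanh$, all blocks are identity blocks, and $N^{(l)}=N$.

**Definition 4.1.** Let $J=\partial x^{(L)}/\partial x^{(0)}$ and $\chi=\mathbb E\|J\|_F^2/N^{(0)}$.

If the output gradient has independent random signs as entries, $\chi$ is the ratio $\boldsymbol\chi^{(0)}/\boldsymbol\chi^{(L)}$ of DMF, computed at finite width with true backpropagation.

**Mean Field Quantities.** Let $Z$ be standard normal, $A(q)=\mathbb E\tanh^2(\sqrt qZ)$ and $B(q)=\mathbb E\operatorname{sech}^4(\sqrt qZ)$.

**Definition 4.2.** Put $\varepsilon_l=v_lw_l$ and
$$\Delta_l(p)=v_lA(w_lp+b_l)+a_l,\qquad T_l(p)=p+\Delta_l(p),$$
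$$\kappa_l(p)=\varepsilon_lB(w_lp+b_l),\qquad g_l=\log(1+\kappa_l).$$
Let $\bar p_0=p_0$ and $\bar p_l=T_l(\bar p_{l-1})$. The **mean field prediction** (DMF, Theorems C.2 and C.3) is
$$\chi^{\rm mf}=\frac{N^{(L)}}{N^{(0)}}e^{S},\qquad S=S_L=\sum_{l=1}^Lg_l(\bar p_{l-1}).$$

**Definition 4.3.** Let $\mathcal U=\min(\beta_v,\beta_a)$ and $\mathcal W=1-\beta_w+\mathcal U-2\beta_v$.

- **Phase I** is $\mathcal W>0$. There we set $\alpha=\mathcal W/(2-2\mathcal U)\in(0,\frac12]$.
- **Phase II** is $\beta_w=0$, $\beta_v=1\le\beta_a$. There we set $\alpha=\frac12$.

**Definition 4.4.** Let $m(t)=\alpha t^{\alpha-1/2}$ for $0<t<1$ and $m(t)=0$ for $t\ge1$. Put
$$\mathcal K(t,P)=\int_0^\infty m(t+Pz)(1+z)^{-3/2}\,dz.$$
For $\lambda\ge0$, call a pair $f\in L^2(0,1)$, $0\le P\in C[0,1]$ *admissible* if $P(t)=t-2\lambda\int_0^tf\sqrt P$. The **crossover function** is
$$\Psi_\alpha(\lambda)=\sup_{(f,P)\text{ admissible}}\int_0^1\Big(\mathcal K(t,P(t))f(t)-\tfrac12f(t)^2\Big)dt,\qquad\Psi_\alpha(\infty)=\alpha.$$

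## 5 Overview of Results and Techniques

Our main result, Theorem B.1, states that in Phases I and II
$$\boxed{\ \log\frac{\chi}{\chi^{\rm mf}}\sim\Psi_\alpha\!\left(\frac SN\right)\frac{S^2}N\qquad\text{as }\min(N,L)\to\infty.\ }$$
The function $\Psi_\alpha$ rises continuously from $\alpha/(4+4\alpha)$ to $\alpha$ (Theorem B.2). Theorem B.3 covers the remaining exponents. Together they give the following diagram for all sufficiently large $N$ and $L$.

| Phase | Mean field value $S$ | $\log\chi-S$ |
|---|---|---|
| I | $\Theta(L^{\mathcal W/2})$ | $\Theta(L^{\mathcal W}/N)$, positive |
| II | $\Theta(\sqrt{\log L})$ | $\Theta((\log L)/N)$, positive |
| other $\mathcal W=0$ | $O(\log L)$ | $O((\log L)/N)$ |
| $\mathcal W<0$ | $O(1)$ | $O((\log N)/N)$ |

The proof cannot expand around the mean field trajectory, because the networks that dominate the mean may be far from it. Instead we use the gain $\Lambda_l(p)$ that mean field theory predicts for the layers after $l$, as a function of an arbitrary current length $p$. Telescoping $\Lambda_l(p_l)$ reduces the log gradient to $S$, plus a scalar martingale, plus an error. Global derivative bounds on $\Lambda_l$ make the error negligible even in exponential moments. The exponential moments of the martingale then give the control problem.

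## 6 Width Variation

Take constant variances, so that $S\sim\mathcal A\sqrt L$ with
$$\mathcal A=\tfrac43\sqrt{2/\pi}\;\sigma_v^2\sigma_w\big/\sqrt{\sigma_v^2+\sigma_a^2}.$$
DMF (Section 6) divides the width by $e^{\mathcal A}$ at layers $1,4,9,\dots$, which cancels this growth in $\chi^{\rm mf}$. Theorem B.4 shows that, with output width $N$,
$$\log(\chi/\chi^{\rm mf})\ge c\sqrt L/N-CN\log L.$$
At fixed $N$ the mean squared gradient thus still explodes, although the early layers are extremely wide. The last projection resets the activation length to order one with probability at least $L^{-CN}$. The remaining layers then amplify the gradient like a fresh network.

## 7 Variance Variation

### 7.1 ReLU

For ReLU and any centered Gaussian pair $(h,Z)$ with $Z$ standard and $h$ nondegenerate, symmetry gives $\mathbb E[\phi'(h)^2Z^2]=\frac12$. Each block therefore multiplies the expected squared length per coordinate of a tangent vector by exactly $1+\varepsilon_l/2$. Hence
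$$\chi=\frac{N^{(L)}}{N^{(0)}}\prod_{l\le L}(1+\varepsilon_l/2)$$
at all widths, in agreement with DMF. This is the argument of He et al. (2015) and Hanin (2018), and we claim no novelty for it.

### 7.2 Tanh

Theorem B.1 gives two sharp thresholds. In Phase I, as $N,L\to\infty$,
$$\chi/\chi^{\rm mf}\to1\iff L^{\mathcal W}/N\to0,\qquad\log\chi\sim\log\chi^{\rm mf}\iff L^{\mathcal W}/N^2\to0.$$
In Phase II, replace $L^{\mathcal W}$ by $\log L$. Far beyond the second threshold, Lemma C.2 turns the theorem into
$$\log\chi\sim\frac{16}{9\pi N}\sum_{l=1}^L\frac{v_l^2w_l}{v_l+a_l}.$$

**Discussion.** Finite width doubles the exponent of $L$ throughout Phase I, but it does not move the boundary $\mathcal W=0$. Variance decay with $\mathcal W<0$ keeps $\chi$ bounded at every depth.

## 8 Conclusion

We have determined the finite-width correction to the tanh phase diagram in Phases I and II, with no restriction on the ratio of depth to width, and bounded it elsewhere. As a control on the mean squared gradient, sufficient variance decay survives at finite width. The width decay scheme of DMF does not, when the output width is fixed.

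**Open Problems.** Our results require the width to exceed a constant that we have not computed. Theorem B.4 is only a lower bound. The coefficient of $(\log L)/N$ on the part of $\mathcal W=0$ outside Phase II is not identified. All our results concern moments, as do those of DMF, and they do not assert that a typical network has gradients this large.

# Appendices

## A Conventions

Constants $c,C,N_*$ may depend on $\sigma_\bullet$, $\beta_\bullet$, $c_0$, the range of $p_0$, and any fixed moment exponents. They never depend on the widths, $l$ or $L$. We always assume $N\ge N_*$. Put
$$s_l=v_l+a_l,\qquad t_l=\sum_{j\le l}s_j,\qquad C_*=\tfrac23\sqrt{2/\pi},\qquad\mu_l=C_*v_l\sqrt{w_l}/s_l,$$
$$R=\sum_{l\le L}\mu_l^2s_l,\qquad\mathcal E=1+S+\log(1+t_L)+R/N.$$
Then $\mu_l^2s_l\asymp l^{\mathcal W-1}$. Also $\mu_l\asymp\bar\mu_l:=l^{\mathcal U-\beta_v-\beta_w/2}$, which is nonincreasing and at most $C\sqrt{w_l}$.

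Define $\Lambda_L=0$ and $\Lambda_{l-1}=g_l+\Lambda_l\circ T_l$, so that $\Lambda_0(p_0)=S$. Put
$$K_l(p)=2\sqrt{p\Delta_l(p)}\,|\Lambda_l'(T_l(p))|,\qquad\omega_l(p)=\kappa_l(p)+\frac{\Delta_l(p)}{T_l(p)}+\frac{\mu_l^2s_l}N.$$
When the argument of $\Delta_l,T_l,\kappa_l,g_l,K_l$ or $\omega_l$ is omitted, it is the random length $p_{l-1}$.

Let $\mathcal F_l$ be generated by the first $l$ blocks, and $\mathcal G_l$ by $\mathcal F_{l-1},W^{(l)},b^{(l)}$. Then
$$x^{(l)}=x^{(l-1)}+\sqrt{\Sigma_l}\,\xi_l,\qquad\Sigma_l=v_l|\phi(h^{(l)})|^2/M^{(l)}+a_l\le s_l,$$
where $\xi_l$ is a standard Gaussian vector independent of $\mathcal G_l$, and $\mathbb E[\Sigma_l\mid\mathcal F_{l-1}]=\Delta_l$. With $\zeta_l=\xi_l\cdot x^{(l-1)}/|x^{(l-1)}|$,
$$p_l=p_{l-1}+\Sigma_l|\xi_l|^2/N+2\sqrt{\Sigma_lp_{l-1}/N}\,\zeta_l.\tag{1}$$
Finally, put
$$\mathcal M=-N^{-1/2}\sum_{l\le L}K_l\zeta_l,\qquad\mathcal Z(\theta)=\log\mathbb Ee^{\theta\mathcal M},\qquad\Omega=\sum_{l\le L}\omega_l.$$
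We write $\Pi_x$ for the orthogonal projection onto $x^\perp$.

## B Main Theorems

### B.1 Variance Variation

**Theorem B.1.** *In Phases I and II, as $\min(N,L)\to\infty$,*
$$\log\chi-S\sim\Psi_\alpha(S/N)\,S^2/N.$$
*Moreover, for every fixed $\nu\ge\frac12$ and every unit vector $u\perp x^{(0)}$,*
$$\log\mathbb E|Ju|^{2\nu}-\nu S\sim\nu^2\,\Psi_\alpha(\nu S/N)\,S^2/N.$$

*Proof.* By Theorem B.2, $\Psi_\alpha$ is continuous and positive on $[0,\infty]$. It therefore suffices to treat sequences along which $S/N\to\lambda\in[0,\infty]$.

Lemma C.2 gives $\mathcal E=o(S^2)$. By Lemmas C.7 and C.9, for each $r>1$ every limit point of $(N/S^2)(\log\mathbb E|Ju|^{2\nu}-\nu S)$ lies in
$$\big[r^{-1}\nu^2\Psi_\alpha(\nu\lambda/r),\ r\nu^2\Psi_\alpha(r\nu\lambda)\big].$$
Let $r\downarrow1$. The last assertion of Lemma C.7 gives the same conclusion for $\chi$. □

**Theorem B.2.** *The function $\Psi_\alpha$ is continuous and nondecreasing on $[0,\infty]$, and $\Psi_\alpha(0)=\alpha/(4+4\alpha)$. For $\alpha=\frac12$ and $0<\lambda<\infty$,*
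$$\lambda+\lambda^2\Psi_{1/2}(\lambda)=\tfrac32\vartheta\tanh\vartheta-\log\cosh\vartheta,\qquad\text{where }\vartheta>0,\ \ \vartheta\tanh^3\vartheta=\lambda^2.$$

*Proof.* We use Lemma C.8 throughout. We may restrict to $f\ge0$, for which $P$ is unique and nonincreasing in $\lambda$. So $\Psi_\alpha$ is nondecreasing.

For fixed $f\ge0$, compactness and uniqueness make the objective continuous in $\lambda$. Hence $\Psi_\alpha$ is lower semicontinuous. Controls with positive objective satisfy $\|f\|_2\le4\|m\|_2$, so compactness also gives upper semicontinuity on $[0,\infty)$.

Since $\mathcal K\le2m$, we have $\Psi_\alpha\le2\int m^2=\alpha$. For $f=2m$, the inequality $2\lambda\int f\sqrt P\le1$ forces $P\to0$ in measure as $\lambda\to\infty$. Thus $\Psi_\alpha(\lambda)\to\alpha$.

At $\lambda=0$ we have $P(t)=t$ and $\mathcal K(t,t)=\frac\alpha{1-\alpha}(t^{\alpha-1/2}-t^{1/2})$. So $\Psi_\alpha(0)=\frac12\int\mathcal K(t,t)^2dt=\alpha/(4+4\alpha)$.

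Now let $\alpha=\frac12$, so that $\mathcal K=1-\sqrt{P/(P+1-t)}$. Where $P>0$ we have $(\log P)'\ge-\lambda^2f^2$, and $P$ cannot vanish on an interval. Hence $P>0$ on $(0,1]$. Put $r=\sqrt P$ and $F=\lambda f$, so that $r'=1/(2r)-F$. Integrating
$$\frac d{dt}\big(\sqrt{P+1-t}-\sqrt P\big)=F\mathcal K-\frac1{2r}$$
gives
$$\lambda+\lambda^2\Psi_{1/2}(\lambda)=\sup\int_0^1\Big(\frac\lambda{2r}-\frac{F^2}2\Big)dt.$$

Set $\varrho=\tanh^2\vartheta$, $r_*=\varrho/\lambda$ and $E=\lambda/(2r_*)=\frac12\vartheta\tanh\vartheta$. Define
$$D(z)=1-4\varrho z(1-z)>0,\qquad F_*(r)=\frac{1-\sqrt{D(r/r_*)}}{2r}.$$
Then $F_*^2/2+(\lambda-F_*)/(2r)=E$, and consequently
$$\frac\lambda{2r}-\frac{F^2}2=E+F_*(r)r'-\tfrac12(F-F_*(r))^2.$$
The function $F_*$ is positive below $r_*$ and negative above it. So the supremum is at most $E+I$, where $I=\int_0^{r_*}F_*$.

By symmetry about $z=\frac12$,
$$\int_0^1\frac{2z\,dz}{\sqrt D}=\int_0^1\frac{dz}{\sqrt D}=\frac\vartheta{\tanh\vartheta}.$$
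The feedback $F=F_*(r)$ therefore reaches $r_*$ at time $r_*^2\vartheta/\tanh\vartheta=1$, and it attains the bound.

Finally, $I=\int_0^1(1-\sqrt D)/(2z)\,dz$ vanishes at $\varrho=0$ and has $dI/d\varrho=\vartheta/(2\tanh\vartheta)$. Hence $I=\vartheta\tanh\vartheta-\log\cosh\vartheta$. □

**Theorem B.3.** *For all exponents $\beta_\bullet\ge0$, all $L\ge1$ and all $N\ge N_*$,*
$$|\log\chi-S|\le C\big(1+S+R+\log(1+t_L)\big)/N.$$
*If $\mathcal W\le0$, the right side is at most $C\log(2L)/N$. If $\mathcal W<0$, then $\sup_LS_L<\infty$ and $\sup_L|\log\chi-S|\le C(\log N)/N$.*

*Proof.* The first bound follows from Lemma C.7(ii) and (iii).

Let $\mathcal W\le0$. Then $R\le C\log(2L)$. Since $\mathcal W=(1-\beta_v-\beta_w)-(\beta_v-\mathcal U)$, there are two cases.

- If $\beta_v=\mathcal U$, then $\kappa_l\le\varepsilon_l\le Cl^{\mathcal W-1}$.
- If $\beta_a=\mathcal U<\beta_v$, then $\bar p_l\ge la_l$, which gives $\kappa_l(\bar p_{l-1})\le Cl^{\mathcal W/2-1}$.

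In both cases $S\le C\log(2L)$.

Let $\mathcal W<0$. The same bounds give $S_L-S_l\le\eta_l:=Cl^{-c}$ for $L\ge l$. We claim that also
$$\mathbb E\Big[\sum_{j>l}\kappa_j\Bigm|\mathcal F_l\Big]\le\eta_l.\tag{2}$$
This is immediate in the first case. In the second, Lemma C.10 bounds the left side by
$$\varepsilon_{l+1}+C\sum_{j\ge l+2}j^{(\mathcal W-1)/2}(j-l-1)^{-1/2}\le\varepsilon_{l+1}+Cl^{\mathcal W/2},$$
and $\beta_v>0$.

Expand the product $\prod_{j>l}(1+C\kappa_j)$ and apply (2) to the largest index in each term, repeatedly. This is Khasminskii's argument. Since the $\kappa_j$ are bounded, it gives $\mathbb E[e^{C\sum_{j>l}\kappa_j}\mid\mathcal F_l]\le1+C'\eta_l$ for large $l$.

By (4) and (5) below, block $j$ multiplies the conditional second moment of a tangent vector's length by at least $1$. It multiplies the fourth moment by at most $e^{C\kappa_j}$. Writing $\chi_l$ for $\chi$ at depth $l$, Cauchy–Schwarz gives $\chi_l\le\chi_L\le(1+C'\eta_l)\chi_l$ for $L\ge l$. Take $l=\lceil N^{1/c}\rceil$, and use the bound for $\mathcal W\le0$ at depths up to $l$. □

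### B.2 Width Variation

**Theorem B.4.** *Let all $\beta_\bullet=0$, $\sigma_a>0$ and $L=(n+1)^2-1$. Place projection blocks at layers $j^2$ for $1\le j\le n$. For $0\le j\le n$, give the layers $j^2\le l<(j+1)^2$ width $N_j=\lceil Ne^{\mathcal A(n-j)}\rceil$. Then $\log\chi^{\rm mf}=o(\sqrt L)$, but for all sufficiently large $N$ and $n$,*
$$\log(\chi/\chi^{\rm mf})\ge c\sqrt L/N-CN\log L.$$

*Proof.* The first claim follows from $S\sim\mathcal A\sqrt L$. Fix a unit vector $u\perp x^{(0)}$, and let $\tilde u_l$ be the projected tangent vector of Lemma C.6. Put $X_l=N_0|\tilde u_l|^2/N^{(l)}$ and $\ell=n^2-1$.

**The first $\ell$ layers.** At an identity block, Lemma C.5 and Jensen's inequality give
$$\mathbb E[\log(X_l/X_{l-1})\mid\mathcal F_{l-1}]\ge g_l-C\omega_l/N^{(l)},$$
where $\omega_l$ is formed with the width $N^{(l)}$.

At a projection block $l=j^2$, condition on $\mathcal F_{l-1}$. The vector $\pi^{(l)}\tilde u_{l-1}$ is independent of $\pi^{(l)}x^{(l-1)}$ and of the other parameters. So, given also $x^{(l)}$, the ratio $X_l/X_{l-1}$ stochastically dominates $N_j^{-1}$ times a chi-squared variable with $N_j-1$ degrees of freedom. Its conditional mean is at least $\frac12$, and the mean of its logarithm is at least $-C/N_j$.

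For both kinds of block, $\mathbb E[p_l\mid\mathcal F_{l-1}]=T_l$. The map $T_l$ is concave and increasing, and $g_l$ is convex and decreasing (see the proof of Lemma C.3). Hence $\mathbb Ep_l\le\bar p_l$ and $\mathbb Eg_l\ge g_l(\bar p_{l-1})$.

Moreover $\kappa_l+\Delta_l/T_l\le C\min(1,p_{l-1}^{-1/2})$. For $l=j^2+i$ with $1\le i\le2j+1$, its mean is at most $Ci^{-1/2}$ by Lemma C.10. Omitting the terms $g_l$ at projections thus costs at most $C\sqrt n$. Since $\sum_j1/N_j\le C/N$ and $S_L-S_\ell\le C$,
$$\mathbb E\log X_\ell\ge S_L-C\sqrt n-Cn/N^2.$$

**The last projection.** Given $\mathcal G_{n^2}$, the coordinates of $x^{(n^2)}$ are independent centered Gaussians with a common variance in $[\sigma_a^2,p_\ell+C]$. The annulus $N\le|x|^2\le2N$ has volume at least $1$. Bounding the density there gives
$$\mathbb P(p_{n^2}\in[1,2]\mid\mathcal F_\ell)\ge e^{-CN}(1+p_\ell)^{-N/2}.$$

**The last $2n$ layers.** On this event, Theorem B.1 shows that these layers multiply the expected squared length of $\tilde u_{n^2}$ by at least $e^{cn/N}$. By Lemma C.6, Jensen's inequality and $\mathbb Ep_\ell\le CL$,
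$$\frac{N_0}N\mathbb E|Ju|^2\ge\tfrac12e^{cn/N-CN}\,\mathbb E\big[X_\ell(1+p_\ell)^{-N/2}\big]\ge\exp\Big(S_L+\frac{cn}N-C\sqrt n-\frac{Cn}{N^2}-CN\log L\Big).$$
Now use $C\sqrt n\le cn/(4N)+C'N$, take $N$ large, and note that $\chi\ge(1-1/N_0)\mathbb E|Ju|^2$. □

## C Lemmas

**Lemma C.1.** *The functions $1-A$ and $B$ are completely monotone. Moreover:*

1. *$A(q)\le q$, $A(q)\asymp\min(q,1)$ and $B(q)\asymp(1+q)^{-1/2}$.*
2. *$A'(q)+|B'(q)|\le C(1+q)^{-3/2}$.*
3. *As $q\to\infty$, $A\to1$, $B\sim C_*q^{-1/2}$ and $-B'\sim\frac12C_*q^{-3/2}$.*
4. *On bounded intervals, $A(q)-qA'(q)\ge cq^2$.*

*Proof.* The product $\operatorname{sech}\sqrt x=\prod_{j\ge1}\big(1+4x/((2j-1)^2\pi^2)\big)^{-1}$ is completely monotone. So are its integer powers and their scale mixtures. Items 1–3 follow from $A'(0)=1$, $|B'(0)|<\infty$, and the formula
$$\mathbb E\operatorname{sech}^d(\sqrt qZ)=(2\pi q)^{-1/2}\int\operatorname{sech}^d(h)\,e^{-h^2/2q}\,dh,$$
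which may be differentiated under the integral. Here $\int\operatorname{sech}^4=\frac43$. (The asymptotics of $A$ and $B$ are also DMF's Lemmas D.4 and D.5.) For item 4, $A-qA'=\int_0^qx|A''(x)|\,dx$, and $|A''|$ is positive and nonincreasing. □

**Lemma C.2.** *In Phases I and II, $t_l\to\infty$, and there is $\gamma>0$ such that*
$$\mu_l\sim\gamma t_l^{\alpha-1/2},\qquad S\sim\gamma t_L^\alpha/\alpha,\qquad R\sim\alpha S^2/2.$$
*In particular $S^2\le Ct_L$ and $\mathcal E=o(S^2)$ as $N,L\to\infty$. In Phase I, with $s_*=\lim l^{\mathcal U}s_l$,*
$$S\sim\frac{2C_*\sigma_v^2\sigma_w}{\mathcal W}\sqrt{\frac{1-\mathcal U}{s_*}}\;L^{\mathcal W/2}.$$

*Proof.* We have $t_l\sim s_*l^{1-\mathcal U}/(1-\mathcal U)$ in Phase I and $t_l\sim s_*\log l$ in Phase II. This gives the formula for $\mu_l$, and $w_lt_l\to\infty$.

Put $y_l=w_l\bar p_{l-1}$. Then $y_{l+1}\ge(1-\beta_w/l)(y_l+c\varepsilon_l\min(y_l,1))$. In both phases, either $\beta_w=0$ or $l\varepsilon_l\to\infty$. So $y_{l+1}\ge\min(y_l,1)$ for large $l$.

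Thus $y_l$ is bounded below, $\Delta_l(\bar p_{l-1})\ge cs_l$, and $\bar p_l\ge ct_l$. It follows that $y_l\to\infty$ and $\bar p_l\sim t_l$. Hence $g_l(\bar p_{l-1})\sim\mu_ls_l/\sqrt{t_l}$. Comparing sums with integrals gives the remaining claims. □

**Lemma C.3.** *For all exponents, all $1\le l\le L$ and all $p>0$,*
$$0\le-\Lambda_l'(p)\le C\frac{1+\mu_l\sqrt p}p,\qquad0\le\Lambda_l''(p)\le C\frac{1+\mu_l\sqrt p}{p^2}.$$
*Consequently $K_l^2\le C(\Delta_l/T_l+\mu_l^2s_l)\le C$.*

*Proof.* **First derivative.** Each $g_l$ is decreasing and each $T_l$ is increasing, so $\Lambda_l'\le0$. Let $G_l(p)=(\Gamma^2+\bar\mu_l^2p)^{1/2}$, with $\Gamma\ge1$ chosen below. Drop the index $l$, and put $y=wp$, $q=y+b$, $T=T(p)$ and $e=pT'(p)/T$. By concavity, $0<e\le1$. We have
$$p|\Lambda_{l-1}'(p)|=p|g'(p)|+e\,T|\Lambda_l'(T)|.$$
Since $G_l\le G_{l-1}$, backward induction gives $p|\Lambda_l'|\le G_l/c$ once we show
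$$G(p)-eG(T)\ge c\,p|g'(p)|.\tag{3}$$
Note that $p|g'(p)|\le C\varepsilon y(1+y)^{-3/2}$.

Suppose first that $y\ge y_*\ge1$. Then $\Delta\ge cs$, $s/p\le C$ and $T'\le1+C(s/p)y^{-1/2}$. For $y_*$ large, independently of $\Gamma$,
$$eG(T)/G(p)\le T'\sqrt{p/T}\le1-cs/p.$$
So the left side of (3) is at least $c\bar\mu s/\sqrt p\ge c'\varepsilon y^{-1/2}$, as required.

Suppose now that $y<y_*$. By Lemma C.1(4) and $q^2\ge yA(q)$,
$$T(1-e)=\Delta-vyA'(q)\ge cvq^2+a\ge c'y\Delta.$$
If $T\le2p\sup T'$, this gives $1-e\ge cw\Delta$. Otherwise $e\le\frac12$, and the same bound holds because $w\Delta\le C$. Also $G(T)\le G(p)(1+Cw\Delta/\Gamma^2)$. For $\Gamma$ large, the left side of (3) is therefore at least $cw\Delta\ge c'\varepsilon y$. This proves (3).

**Second derivative.** Each $T_j$ is a Bernstein function, meaning a nonnegative function with completely monotone derivative. Bernstein functions are closed under composition, and a completely monotone function of a Bernstein function is completely monotone (Schilling et al., 2012, Chapter 3). Hence $\Lambda_l=\sum_{j>l}\log(1+F_j)$, where each $F_j=\kappa_j\circ T_{j-1}\circ\dots\circ T_{l+1}$ is completely monotone and at most $C$.

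Such a function is log-convex and has nonincreasing second derivative. So
$$0\le(\log(1+F_j))''(p)\le F_j''(p)\le\tfrac2p|F_j'(p/2)|.$$
Summing over $j$ gives $0\le\Lambda_l''(p)\le(C/p)|\Lambda_l'(p/2)|$. □

**Lemma C.4.** *In Phases I and II, for all $\delta,\eta>0$ there are $y_*,L_*$ with the following property. If $L\ge L_*$, $t_l\ge\delta t_L$ and $w_lp\ge y_*$, then $K_l(p)$ is within a factor $1\pm\eta$ of*
$$S\sqrt{s_l/t_L}\;\mathcal K(t_l/t_L,\,p/t_L).$$

*Proof.* Here $\sim$ is uniform as $L,y_*\to\infty$ with $\delta$ fixed. Let $\hat p_l=T_l(p)$ and $\hat p_j=T_j(\hat p_{j-1})$.

For $l\le j\le L$ we have $w_j\ge c_\delta w_l$, so $w_jp\ge c_\delta y_*$. Thus $\Delta_j\sim s_j$ along this trajectory, and $s_j/p\le C/y_*$. It follows that $\hat p_{j-1}\sim p+z-t_l$ for $j>l$ and $z\in[t_{j-1},t_j]$. Next,
$$\sum_{j>l}\log T_j'(\hat p_{j-1})\le C_\delta w_l^{-1/2}\sum_{j>l}s_j\hat p_{j-1}^{-3/2}\le C_\delta y_*^{-1/2}.$$
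By the chain rule and Lemma C.1(3),
$$2|\Lambda_l'(\hat p_l)|\sim\sum_{j>l}\mu_js_j\hat p_{j-1}^{-3/2}.$$
By Lemma C.2, $\mu_j\sim St_L^{-1/2}m(z/t_L)$ for $z\in(t_{j-1},t_j)$. The claim now follows from the identity $\mathcal K(t,P)=\int_t^1m(z)\sqrt P\,(P+z-t)^{-3/2}dz$. □

The next lemma analyzes one block and takes the place of the gradient independence assumption. Condition on $\mathcal F_{l-1}$ and drop the index $l$. Write $x,p$ for the input and its length, and $x',p'$ for the output and its length. For a unit vector $u$, let $u'=u+VDWu$, where $D=\operatorname{diag}\phi'(h)$. Given $(W,b)$,
$$u'=u+\sqrt{\hat\kappa/N}\,\xi',\qquad\hat\kappa=Nv|DWu|^2/M.\tag{4}$$
The pairs $(\xi_i,\xi_i')$ are independent, and each is a standard Gaussian pair with correlation $\hat r$ determined by $\hat r\sqrt{\Sigma\hat\kappa/N}=v\,\phi(h)\cdot DWu/M$. Put $\bar\kappa=\mathbb E\hat\kappa$.

Call $Y$ **negligible** if, for every real $\theta$, we have $\mathbb Ee^{\theta Y}\le\exp(C_\theta\omega/N)$ for $N\ge N_\theta$. By Cauchy–Schwarz, sums and differences of negligible variables are negligible.

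**Lemma C.5.** *We have $\bar\kappa\le\kappa$, with equality if $u\perp x$. The variables*
$$Y_1=\log\frac{|u'|^2}{1+\hat\kappa},\quad Y_2=\log\frac{1+\hat\kappa}{1+\bar\kappa},\quad Y_3=\log\frac{p'}T,\quad Y_4=\Lambda(p')-\Lambda(T)+\frac{K\zeta}{\sqrt N}$$
*are negligible. If $u\perp x$, so is $Y_5=\log(|\Pi_{x'}u'|^2/|u'|^2)$.*

*Proof.* Write $X=O_*(d)$ if $\|X\|_k\le C_kd$ for every $k$ and all $N\ge N_k$. We use two facts.

**(T)** If $e^{|Y|}=O_*(1)$, $Y=O_*(\sqrt d)$ and $|\mathbb EY|\le Cd$, then $\mathbb Ee^{\theta Y}\le1+C_\theta d$. This follows from Taylor's formula and Cauchy–Schwarz. The hypotheses hold for $Y=\log X$ if $\mathbb EX=1$, $X^{\pm1}=O_*(1)$ and $X-1=O_*(\sqrt d)$, because $0\le X-1-\log X\le(X-1)^2/X$.

**(G)** Let $\xi$ be standard Gaussian in dimension $n\ge N-1$, let $z$ be fixed, and put $X=|z+\sigma\xi|^2/(|z|^2+n\sigma^2)$. Then $X^{\pm1}=O_*(1)$ and $X-1=O_*(\sigma/\sqrt{|z|^2+n\sigma^2})$. The bounds on $X$ and $X-1$ follow by expanding the square. For negative moments, superharmonicity and Anderson's inequality give $\mathbb E|z+\sigma\xi|^{-k}\le\min(|z|^{-k},\mathbb E|\sigma\xi|^{-k})$ for $k\le n-2$.

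**The variables $Y_1,Y_2$.** We have $\hat\kappa=(\varepsilon/M)\sum_i\phi'(h_i)^2Z_i^2$ with independent summands. Each $Z_i$ is standard normal and jointly Gaussian with $h_i$, and it is independent of $h_i$ if $u\perp x$.

Split $Z_i$ into a multiple of $h_i$ and an independent part. Since $\phi'(h)^2$ decreases in $|h|$, Chebyshev's association inequality gives $\mathbb E[\phi'(h_i)^{2k}Z_i^{2k}]\le C_kB(q)$, with $C_1=1$ and $q=wp+b_l$. Hence
$$\bar\kappa\le\kappa,\qquad\mathbb E\hat\kappa^k\le C_k\kappa\quad(k\ge1).\tag{5}$$
Given $(W,b)$, facts (G) and (T) give $\mathbb Ee^{\theta Y_1}\le1+C\hat\kappa/N$. Averaging shows that $Y_1$ is negligible.

Rosenthal's inequality gives $\hat\kappa-\bar\kappa=O_*(\varepsilon\sqrt{B/N}+\varepsilon/N)$. This is $O_*(\sqrt{\omega/N})$ because $\varepsilon^2\le C\mu^2s$. By (T), $Y_2$ is negligible.

**The variable $Y_3$.** By Lemma C.1,
$$c\min(1,z^2)\le\tanh^2(\sqrt qz)/A(q)\le C(1+z^2).$$
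The upper bound gives $\Sigma/\Delta-1=O_*(N^{-1/2})$. The lower bound gives $\Delta/\Sigma=O_*(1)$. Indeed, by AM–GM and Jensen's inequality, the $(-k)$th moment of an average of $M\ge4k$ independent copies of $\min(1,Z^2)$ is at most $(\mathbb E\min(1,Z^2)^{-1/4})^{4k}$. Together with (G), this gives $(p'/T)^{\pm1}=O_*(1)$.

By (1),
$$p'-T=2\sqrt{\Delta p/N}\,\zeta+\delta',\qquad\mathbb E\delta'=0,\qquad\delta'=O_*\big(\Delta/\sqrt N+\sqrt{\Delta p}/N\big).$$
So $p'/T-1=O_*(\sqrt{\Delta/(TN)})$, and (T) applies.

**The variable $Y_4$.** We have $Y_4=\Lambda'(T)\delta'+\mathrm{Rem}$, where $\mathrm{Rem}$ is the Taylor remainder of $\Lambda$ at $T$. The first term is centered. By Lemma C.3 it is $O_*(\sqrt{\omega/N})$, because
$$\frac{1+\mu^2T}{T^2}\Big(\frac{\Delta^2}N+\frac{\Delta p}{N^2}\Big)\le\frac CN\Big(\frac\Delta T+\frac{\mu^2s}N\Big).$$
The remainder satisfies
$$0\le\mathrm{Rem}\le C(1+\mu\sqrt T)(1+T/p')^2(p'/T-1)^2=O_*\Big((1+\mu\sqrt T)\frac\Delta{TN}\Big).$$
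If $wp\ge1$, then $\mu\Delta/\sqrt T\le C\varepsilon/\sqrt{wp}\le C\kappa$. If $wp<1$, then $\mu\sqrt T\le C$. So $\mathrm{Rem}=O_*(\omega/N)$.

Integrating the bound on $\Lambda'$ gives $|Y_4|\le C(|Y_3|+1+|\xi|/\sqrt N)$. Hence $e^{|Y_4|}=O_*(1)$, and (T) applies.

**The variable $Y_5$.** Let $u\perp x$, and write $|x\wedge u|^2=|x|^2|u|^2-(x\cdot u)^2$ for any two vectors. Then
$$e^{-Y_5}=1+(x'\cdot u')^2/|x'\wedge u'|^2.$$
We estimate this ratio given $(W,b)$. The numerator is the square of
$$x'\cdot u'=\sqrt\Sigma\,\xi\cdot u+\sqrt{\hat\kappa/N}\,x\cdot\xi'+\sqrt{\Sigma\hat\kappa/N}\,(\xi\cdot\xi'-N\hat r)+Nv\,\phi(h)\cdot DWu/M.$$
The first three terms are $O_*(\sqrt{\Sigma+\hat\kappa(p+\Sigma)})$. Since $Wu$ is independent of $h$, the square of the last term is at most $(N/M)\varepsilon\Sigma Z^2$, for a standard normal $Z$ independent of $h$.

For the denominator, put $\tau=\hat r\sqrt{\hat\kappa/(N\Sigma)}$ and
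$$u''=u'-\tau x'=u-\tau x+\sigma''\xi'',$$
where $\sigma''\ge0$ and $\xi''$ is a standard Gaussian vector independent of $\xi$. Then $|x'\wedge u'|=|u''|\,|\Pi_{u''}x'|$. Given $\xi''$, fact (G) in the space $u''^\perp$ compares the square of this quantity with
$$|x\wedge u''|^2+(N-1)\Sigma|u''|^2\ge(N-1)(p+\Sigma)|\Pi_xu''|^2.$$
A second use of (G), in $x^\perp$, gives $|\Pi_xu''|^{-2}=O_*(1)$. Hence, given $(W,b)$,
$$e^{-Y_5}-1=O_*(d),\qquad d=\frac1N\Big(\hat\kappa+(1+Z^2)\frac\Sigma{p+\Sigma}\Big).$$
By (5) and $\mathbb E[\Sigma/(p+\Sigma)]\le\Delta/T$, we have $\mathbb Ed^k\le C_k\omega/N$ for each $k\ge1$. So $\mathbb Ee^{-kY_5}\le1+C_k\omega/N$. Since $Y_5\le0$, it is negligible. □

**Lemma C.6.** *Allow projection blocks. Let $J_{l\to j}=\partial x^{(j)}/\partial x^{(l)}$. For $u\perp x^{(0)}$, define $\tilde u_0=u$ and $\tilde u_l=\Pi_{x^{(l)}}J_{l-1\to l}\tilde u_{l-1}$. Then for $\nu\ge\frac12$ and $l\le L$,*
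$$\mathbb E|Ju|^{2\nu}\ge\mathbb E|J_{l\to L}\tilde u_l|^{2\nu}.$$

*Proof.* The function $F(x,z)=\mathbb E[|J_{l\to L}z|^{2\nu}\mid x^{(l)}=x]$ is even and convex in $z$. It is unchanged when the same orthogonal map is applied to $x$ and $z$. Decompose $z=z_\parallel+z_\perp$ relative to $x$. These symmetries give $F(x,z_\parallel+z_\perp)=F(x,-z_\parallel+z_\perp)$, so convexity gives $F(x,z)\ge F(x,z_\perp)$. Apply this at layers $1,\dots,l$ in turn. □

**Lemma C.7.** *For all exponents, the following hold.*

*(i) $\log\mathbb Ee^{c\Omega}\le C\mathcal E$ for some $c>0$.*

*(ii) $0\le\mathcal Z(\theta)\le C_\theta(R+\mathcal E)/N$.*

*(iii) For fixed $\nu\ge\frac12$ and $r>1$, and every unit vector $u\perp x^{(0)}$,*
$$r\mathcal Z(\nu/r)-C\mathcal E/N\le\log\mathbb E|Ju|^{2\nu}-\nu S\le r^{-1}\mathcal Z(r\nu)+C\mathcal E/N.$$
*The bounds with $\nu=1$ also hold for $\log\chi-S$.*

*Proof.* (i) The increment of $\Lambda_l(p_l)-\log p_l$ at layer $l$ is
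$$-g_l-\log(T_l/p_{l-1})-K_l\zeta_l/\sqrt N+Y_4-Y_3.$$
We have $g_l\ge c\kappa_l$ and $\log(T_l/p_{l-1})\ge\Delta_l/T_l$. By Lemmas C.3 and C.5 and Cauchy–Schwarz, the conditional exponential moment of the increment is at most $\exp(-2c\omega_l+C\mu_l^2s_l/N)$, for $c$ small and $N$ large. Therefore
$$\mathbb E[e^{2c\Omega}/p_L]\le e^{S+CR/N}/p_0.$$
Apply Cauchy–Schwarz again, with $\mathbb Ep_L\le p_0+t_L$.

By Jensen's inequality, (i) implies $\log\mathbb Ee^{C\Omega/N}\le C'\mathcal E/N$ for any fixed $C$. If $Y^{(l)}$ is negligible at each layer, then $\mathbb E\exp(2\theta\sum_lY^{(l)}-C_{2\theta}\Omega/N)\le1$. Cauchy–Schwarz then gives
$$\log\mathbb E\exp\Big(\theta\sum_lY^{(l)}\Big)\le C_\theta\mathcal E/N.\tag{6}$$

(ii) Since $\mathbb E\mathcal M=0$, we have $\mathcal Z\ge0$. The same Cauchy–Schwarz step gives $\mathcal Z(\theta)\le\frac12\log\mathbb E\exp(2\theta^2\sum_lK_l^2/N)$. By Lemma C.3, $\sum_lK_l^2\le C(\Omega+R)$.

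(iii) Telescoping $\Lambda_l(p_l)$ gives $\sum_lg_l=S+\mathcal M+\sum_lY_4^{(l)}$. Apply Lemma C.5 along the true tangent vectors, and separately along the projected ones. This gives
$$\log|Ju|^2\le S+\mathcal M+\sum_l(Y_1+Y_2+Y_4)^{(l)},$$
$$\log|\tilde u_L|^2=S+\mathcal M+\sum_l(Y_1+Y_2+Y_4+Y_5)^{(l)}.$$
The first line holds for every unit vector $u$. With Hölder's inequality and (6), it gives the upper bound.

Let $\mathrm{Err}$ be the sum in the second line. Hölder's inequality gives
$$\mathbb Ee^{\nu\mathcal M/r}\le\big(\mathbb Ee^{\nu(\mathcal M+\mathrm{Err})}\big)^{1/r}\big(\mathbb Ee^{-\nu\,\mathrm{Err}/(r-1)}\big)^{1-1/r}.$$
With (6) and Lemma C.6, this gives the lower bound.

Finally, $\chi$ is the average of $\mathbb E|Ju|^2$ over an orthonormal basis, of which $N-1$ vectors may be taken orthogonal to $x^{(0)}$. The loss $\log(1-1/N)$ is absorbed in $C\mathcal E/N$. □

**Lemma C.8.** *(i) $\mathcal K$ is continuous and nonincreasing in $P$, and $\mathcal K(t,0)=2m(t)$. On compact subintervals of $(0,1)$ it is continuous in $t$, uniformly in $P$.*

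*(ii) The supremum defining $\Psi_\alpha$ may be restricted to $f\ge0$. For such $f$ there is a unique admissible $P$, and it is nonincreasing in $\lambda$.*

*(iii) Let $\lambda_n\to\lambda<\infty$ and $f_n\rightharpoonup f$ in $L^2$. Let $0\le\rho_n\le1$ with $\rho_n\to1$ in $L^1$. Suppose that bounded functions $P_n\ge0$ satisfy*
$$\sup_t\Big|P_n(t)-t+2\lambda_n\int_0^t\rho_nf_n\sqrt{P_n}\Big|\to0.$$
*Then along a subsequence $P_n\to P$ uniformly, $(f,P)$ is admissible, and $\int\mathcal K(t,P_n)f_n\to\int\mathcal K(t,P)f$.*

*Proof.* (i) The function $m$ is nonincreasing, and dominated convergence gives continuity in $P$. For $\delta\le t<t'<1$, treat separately the $z$ with $t+Pz<1\le t'+Pz$, using $(1+z)^{-3/2}\le1/z$. This gives
$$0\le\mathcal K(t,P)-\mathcal K(t',P)\le C_\delta(t'-t)+m(\delta)\log\frac{1-t}{1-t'}.$$

(ii) Carathéodory's theorem gives a solution of $P'=1-2\lambda f\sqrt{P_+}$ with $P(0)=0$. It is nonnegative, since $P'=1$ wherever $P<0$.

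Suppose that $P_i'=1-2F_i\sqrt{P_i}$ and $P_i(0)=0$ for $i=1,2$, with $F_1\ge\max(F_2,0)$. Then $(P_1-P_2)'\le0$ wherever $P_1>P_2$, so $P_1\le P_2$. This gives uniqueness and monotonicity. With (i), it also shows that replacing $f$ by $f_+$ does not lower the objective.

(iii) We have $\sup P_n\le C+C\sqrt{\sup P_n}$. So the $P_n$ are uniformly bounded, and the integrals are uniformly $\frac12$-Hölder in $t$. Arzelà–Ascoli gives a uniform limit $P$ along a subsequence. Then $\rho_n\sqrt{P_n}\to\sqrt P$ and $\mathcal K(t,P_n)\to\mathcal K(t,P)$ strongly in $L^2$, so we may pass to the limit against $f_n$. □

**Lemma C.9.** *In Phases I and II, suppose that $N,L\to\infty$ and $S/N\to\lambda\in[0,\infty]$. Then for every $\theta>0$,*
$$(N/S^2)\,\mathcal Z(\theta)\to\theta^2\Psi_\alpha(\theta\lambda).$$

*Proof.* For a probability measure $Q$, let $H$ be its relative entropy with respect to the law of the network. We use the entropy inequality
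$$\mathbb E_QX\le H+\log\mathbb Ee^X,$$
which is an equality when $Q$ has density proportional to $e^X$.

In Steps 1–3, $Q$ is any sequence of measures with $H\le CS^2/N$. By Lemmas C.2 and C.7(i),
$$H=o(t_L),\qquad\mathbb E_Q\Omega\le C(H+\mathcal E)=o(S^2).$$
Put $\bar\zeta_l=\mathbb E_Q[\zeta_l\mid\mathcal G_l]$. Define step functions on $(0,1]$ by setting, for $t_{l-1}/t_L<t\le t_l/t_L$,
$$P=\frac{p_{l-1}}{t_L},\qquad\rho=\sqrt{\frac{\Sigma_l}{s_l}},\qquad\hat K=\frac{K_l}S\sqrt{\frac{t_L}{s_l}},\qquad f=-\frac{\bar\zeta_l}S\sqrt{\frac{Nt_L}{s_l}}.$$
The mesh tends to zero. The entropy inequality for $X=\sum_l(\bar\zeta_l\zeta_l-\bar\zeta_l^2/2)$ gives $H\ge\frac12\mathbb E_Q\sum_l\bar\zeta_l^2$. Thus
$$\mathbb E_Q\mathcal M=\frac{S^2}N\,\mathbb E_Q\!\int\hat Kf,\qquad H\ge\frac{S^2}{2N}\,\mathbb E_Q\!\int f^2.\tag{7}$$
In particular $\mathbb E_Q\int f^2\le C$.

**Step 1: $\mathbb E_Q\int|\hat K-\mathcal K(t,P)|^2\to0$.** Fix $y_*$. If $w_lp_{l-1}<y_*$, then by Lemma C.2
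$$s_l/t_L\le C\mu_l^2s_l/S^2\le C\varepsilon_l/S^2\le C_{y_*}\omega_l/S^2.$$
So the times belonging to such layers have expected measure $o(1)$.

Fix $\delta,\eta$ and take $y_*$ from Lemma C.4. Let $\mathcal B$ consist of these times and of the times outside $[\delta,1-\delta]$. Off $\mathcal B$, Lemmas C.4 and C.8(i) give $|\hat K-\mathcal K(t,P)|\le2\eta m+o(1)$. On $\mathcal B$, Lemmas C.2 and C.3 give
$$\int_{\mathcal B}(\hat K^2+\mathcal K^2)\le C\Omega/S^2+C\int_{\mathcal B}m^2\le C\Omega/S^2+C|\mathcal B|^{2\alpha}.$$
Take expectations, pass to the limit, and let $\delta,\eta\to0$.

**Step 2: $\mathbb E_Q\int(1-\rho^2)\to0$.** If $w_lp_{l-1}\ge y_*$, then $s_l-\Delta_l\le s_l(1-A(y_*))$. As $y_*$ is arbitrary, the measure estimate of Step 1 gives $\mathbb E_Q\sum_l(s_l-\Delta_l)=o(t_L)$.

Since $0\le s_l-\Sigma_l\le C$, we have $\mathbb E[e^{s_l-\Sigma_l}\mid\mathcal F_{l-1}]\le e^{C(s_l-\Delta_l)}$. The entropy inequality yields
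$$\mathbb E_Q\sum_l(s_l-\Sigma_l)\le H+C\,\mathbb E_Q\sum_l(s_l-\Delta_l)=o(t_L).$$

**Step 3: the equation for $P$.** Gaussian exponential moments and the entropy inequality give
$$\mathbb E_Q\sum_ls_l\big||\xi_l|^2/N-1\big|\le\frac{H+Ct_L}{\sqrt N},\qquad\mathbb E_Q\sum_ls_l\zeta_l^2\le Ct_L.$$
Summing (1) and using Step 2, we obtain
$$\frac{p_l}{t_L}=\frac{t_l}{t_L}-\frac{2S}N\int_0^{t_l/t_L}\rho f\sqrt P+\mathcal N_l+e_l,\qquad\mathbb E_Q\max_l|e_l|\to0.\tag{8}$$
Here $\mathcal N_l=(2/t_L)\sum_{j\le l}\sqrt{\Sigma_jp_{j-1}/N}\,(\zeta_j-\bar\zeta_j)$ is a $Q$-martingale.

Let $P^*=\max_lp_l/t_L$. It is $Q$-integrable, because $H$ is finite and $P^*$ is bounded by a quadratic function of the $\xi_l$. Davis's inequality and Cauchy–Schwarz give
$$\mathbb E_Q\max_l|\mathcal N_l|\le C(\mathbb E_QP^*/N)^{1/2}.$$
If $\lambda<\infty$, then (8) gives $\mathbb E_QP^*\le C+C(\mathbb E_QP^*)^{1/2}$, so $\mathbb E_QP^*\le C$. As the mesh tends to zero, we conclude in this case that
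$$\mathbb E_Q\sup_t\Big|P(t)-t+\frac{2S}N\int_0^t\rho f\sqrt P\Big|\to0.\tag{9}$$

**Step 4: the upper bound.** Let $Q$ have density $e^{\theta\mathcal M-\mathcal Z(\theta)}$, so that $\mathcal Z(\theta)=\theta\mathbb E_Q\mathcal M-H$. The entropy inequality for $2\theta\mathcal M$ gives $H\le\mathcal Z(2\theta)-2\mathcal Z(\theta)$. This is at most $CS^2/N$ by Lemma C.7(ii), so Steps 1–3 apply. By (7) and Step 1,
$$\frac N{S^2}\mathcal Z(\theta)\le\mathbb E_QI+o(1),\qquad I=\int\Big(\theta\mathcal K(t,P)f-\tfrac12f^2\Big)\le\theta^2\alpha.$$
This proves the upper bound when $\lambda=\infty$.

Let $\lambda<\infty$. By rescaling $f$, the supremum of $I$ over admissible pairs is $\theta^2\Psi_\alpha(\theta\lambda)$. Suppose that $Q(I>\theta^2\Psi_\alpha(\theta\lambda)+\eta)$ does not tend to zero for some $\eta>0$. On this event $\|f\|_2\le4\theta\|m\|_2$. By Step 2 and (9), we can then select sample points in the event that satisfy the hypotheses of Lemma C.8(iii) along a subsequence. By weak lower semicontinuity of the norm, their limit is an admissible pair that exceeds the supremum. This is impossible.

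So that probability tends to zero. Since $I$ is bounded above, $\limsup\mathbb E_QI\le\theta^2\Psi_\alpha(\theta\lambda)$.

**Step 5: the lower bound.** Fix a deterministic $f_0\ge0$ in $L^2$. Let $f$ be its average over each mesh interval, so that $f\to f_0$ in $L^2$. Let $\bar\zeta_l$ be the corresponding deterministic numbers, and give $Q$ the density $\exp\sum_l(\bar\zeta_l\zeta_l-\bar\zeta_l^2/2)$.

Then $\mathbb E_Q[\zeta_l\mid\mathcal G_l]=\bar\zeta_l$, and equality holds in (7). So Steps 1–3 apply, and the entropy inequality gives $(N/S^2)\mathcal Z(\theta)\ge\mathbb E_QI-o(1)$.

If $\lambda<\infty$, then (9) and Lemma C.8 show that $P$ converges uniformly, in $Q$-probability, to the unique path admissible for $f_0$. Take the limit, and then the supremum over $f_0$.

If $\lambda=\infty$, take $f_0=2\theta m\ge2\theta\alpha$. Taking expectations in (8) at $l=L$ gives
$$\frac{2S}N\,\mathbb E_Q\!\int\rho f\sqrt P\le1+o(1).$$
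With Step 2, this shows that $P\to0$ in $dt\otimes Q$-measure. Hence $\mathbb E_QI\to2\theta^2\int m^2=\theta^2\alpha$. □

**Lemma C.10.** *If $\sigma_a>0$ and layers $l+1,\dots,k$ are identity blocks of width $N\ge3$, then*
$$\mathbb E[p_k^{-1/2}\mid\mathcal F_l]\le C(a_{l+1}+\dots+a_k)^{-1/2}.$$

*Proof.* Put $F_j(x)=\mathbb E|x+(a_{j+1}+\dots+a_k)^{1/2}\xi|^{-1}$, which is superharmonic. Since $\Sigma_j\ge a_j$,
$$\mathbb E[F_j(x^{(j)})\mid\mathcal G_j]=\mathbb E_\xi F_{j-1}\big(x^{(j-1)}+\sqrt{\Sigma_j-a_j}\,\xi\big)\le F_{j-1}(x^{(j-1)}).$$
Iterating gives $\mathbb E[|x^{(k)}|^{-1}\mid\mathcal F_l]\le F_l(x^{(l)})$. By Anderson's inequality this is at most $F_l(0)\le C\big(N(a_{l+1}+\dots+a_k)\big)^{-1/2}$. □
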